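# Matroid parity and vertex connectivity augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-vertex-connectivity augmentation problem asks for the fewest new edges that make a given undirected graph $k$-vertex-connected. Its complexity is open when $k$ is part of the input. We show that it contains the matroid parity problem for every count matroid, and hence for graphic matroids and for rigidity matroids in the plane. The graphs in our reduction belong to a family which we call $k$-orientable graphs. For this family we also prove a converse: the augmentation problem is a matroid parity problem, and it has a polynomial-time approximation scheme for arbitrary $k$.

We then identify three obstacles to a general solution. The undirected analogue of the abstract Frank–Jordán covering problem is NP-hard and needs exponentially many oracle calls. Deriving the optimum from the cut and shredder inequalities can take a number of cutting-plane rounds linear in the number of vertices. The degree vectors of optimal solutions cannot always be encoded by linear matroid parity. We do not decide whether the augmentation problem itself is polynomial.

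## 1 Introduction

A graph with more than $k$ vertices is *$k$-vertex-connected*, or simply *$k$-connected*, if it cannot be disconnected by removing fewer than $k$ vertices. In the *$k$-vertex-connectivity augmentation problem* we are given an undirected graph $G=(V,E)$ with $|V|>k$. We seek a smallest *augmenting set*, that is, a set $F$ of new edges such that $G+F$ is $k$-connected. Its size is denoted by $a_k(G)$.

Jackson and Jordán [15] solved this problem in polynomial time for each fixed $k$. Végh [23] did so for arbitrary $k$ when $G$ is $(k-1)$-connected. In general the optimum can be approximated within a factor of two [8] and within an additive error of $O(k^2)$ [14]. It is still unknown whether the problem is polynomial or NP-hard; see Korhonen and Thorup [17], who study a parameterised version with prescribed candidate edges.

The exact algorithms of [15, 23] are based on splitting off, on coverings of pairs of sets, and on matchings in graphs. We show that the general problem also contains matroid parity. Any polynomial algorithm for it would, for instance, solve graphic matroid parity, a problem first solved by Lovász's matroid matching theory [19, 20].

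We work with simple graphs, except in Subsection 5.1. Throughout, $n=|V|$ and $H$ is the complement of $G$. We write $N(X)$ for the set of neighbours of $X$ outside $X$. As in [15], a *$k$-deficient pair* is a pair $(X,Y)$ of disjoint non-empty vertex sets with no edge of $G$ between them and with $|V-X-Y|\le k-1$. We call it *trivial* if $|X|=1$ or $|Y|=1$.

We say that $G$ is *$k$-orientable* if the edges of $H$ can be oriented so that, for every non-trivial $k$-deficient pair $(X,Y)$, the edges between $X$ and $Y$ all point the same way. This holds, for example, when $H$ is bipartite, or when no edge of $H$ runs across two different non-trivial $k$-deficient pairs. The property can be tested in polynomial time.

Let $\nu(M)$ denote the optimum of the parity problem in a matroid $M$; definitions are given in Subsection 2.2. In Section 3 we take any loopless count matroid $M$ whose elements are grouped into $m$ pairs, and construct an integer $k$ and a $k$-orientable graph $G$ with
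$$a_k(G)=2m-\nu(M). \tag{1}$$
In Section 4 we take any $k$-orientable graph $G$ and construct a matroid $M_G$, whose rank function is computable in polynomial time, with
$$a_k(G)=|E(H)|-\nu(M_G). \tag{2}$$
In Section 5 we derive from (2) a polynomial-time approximation scheme for $k$-orientable graphs, with $k$ part of the input.

The rest of Section 5 concerns three natural approaches to the general problem.

The first is to solve an abstract covering problem. This succeeds for the other three basic augmentation problems: the undirected edge version is a special case of a theorem of Benczúr and Frank [1], and both directed versions are special cases of a theorem of Frank and Jordán [8]. We show that the corresponding abstraction of the remaining problem is intractable.

The second is to look for a min-max formula obtained by adding and rounding cut and shredder inequalities, as in [15, 23]. We give graphs for which $n/22$ rounds of this procedure still leave a gap of $7/6$.

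The third is to encode the problem by linear matroid parity. We show that no encoding of this kind can preserve the degree vectors of the optimal solutions, even when $G$ is $(k-2)$-connected.

These results fall short of determining the complexity of the problem. Graphic matroid parity is itself polynomial, and our NP-hardness result applies only to the abstract problem. We also do not know an exact polynomial algorithm for $k$-orientable graphs.

The closest earlier work concerns $k=n-3$, where the problem is that of finding a largest square-free 2-matching in $H$. Bérczi and Kobayashi [3] and Iwamasa, Kobayashi and Takazawa [13] solved special cases by combining the degree sequences of forbidden subgraphs at their common vertices. Section 4 uses the same idea, but allows the forbidden subgraphs to overlap and to have unbounded size. Noguchi and Terao [22] recently gave an approximation scheme for the maximum size of a square-free 2-matching. The appearance of polymatroids in directed augmentation goes back to [8], and Bérczi and Frank [2] used the theorem of [8] to handle matroid constraints in bipartite graphs.

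## 2 Preliminaries

In this section we restate the problem in terms of $H$ and collect the results that we use.

### 2.1 Bicliques

A *biclique* of a graph is a pair $(X,Y)$ of disjoint non-empty vertex sets such that every vertex of $X$ is adjacent to every vertex of $Y$. Its *order* is $|X|+|Y|$, and it is *trivial* if one side is a single vertex. A graph is *$h$-free* if it has no biclique of order $h$. Put
$$h=n-k+1,\qquad D=h-2.$$
The $k$-deficient pairs of $G$ are the bicliques of $H$ of order at least $h$. Thus $F\subseteq E(H)$ is augmenting if and only if $H-F$ is $h$-free. A graph is $h$-free if and only if its maximum degree is at most $D$ and it has no non-trivial biclique of order $h$.

For a biclique $(X,Y)$ let $p(X,Y)=|X|+|Y|-h+1$. In $H$ this equals $k-|V-X-Y|$.

**Lemma 2.1.** *A set $F\subseteq E(H)$ is augmenting if and only if every biclique $(X,Y)$ of $H$ contains at least $p(X,Y)$ edges of $F$.*

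*Proof.* Sufficiency follows by considering bicliques of order $h$.

For necessity, suppose that $(X,Y)$ contains at most $|X|+|Y|-h$ edges of $F$. Since $|X||Y|\ge |X|+|Y|-1$ and $h\ge2$, it contains an edge $xy\notin F$. From each edge of $F$ in the biclique, delete an end vertex other than $x$ and $y$. What remains is a biclique of $H-F$ of order at least $h$. □

For a bipartite graph $B$, let $\tau(B)$ be the least number of edges whose removal makes $B$ $h$-free. The next result is the theorem of Frank and Jordán on directed vertex-connectivity augmentation. It is applied to the digraph whose only missing arcs are the edges of $B$, directed from the first colour class to the second. See also [6].

**Theorem 2.2.** [8] *For every bipartite graph $B$ and every $h\ge2$, the number $\tau(B)$ equals the maximum of $\sum p(X,Y)$ over all families of pairwise edge-disjoint bicliques of $B$. A smallest edge set whose removal makes $B$ $h$-free can be found in polynomial time.*

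### 2.2 Matroid parity

Let $M$ be a matroid whose ground set is partitioned into two-element sets, called *lines*. The two elements of a line are *mates*, and $e'$ denotes the mate of $e$. A set of lines is a *matching* if its union is independent. The *matroid parity problem* is to find a largest matching, and $\nu(M)$ denotes its size.

A matching is *$s$-optimal* if no larger matching can be obtained from it by removing at most $s$ lines and adding at most $s+1$. We need the following theorem of Lee, Sviridenko and Vondrák.

**Theorem 2.3.** [18] *For every $\varepsilon>0$ there is an integer $s=s(\varepsilon)$ such that, in every matroid $M$, every $s$-optimal matching has at least $(1-\varepsilon)\nu(M)$ lines.*

Let $S$ and $U$ be finite sets, let $\Gamma(e)\subseteq U$ for each $e\in S$, and let $b\ge0$ be an integer. Write $\Gamma(X)=\bigcup_{e\in X}\Gamma(e)$. The *count matroid* on $S$ has as its independent sets those $I\subseteq S$ for which
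$$|\Gamma(X)|\ge |X|+b\quad\text{for every non-empty }X\subseteq I, \tag{3}$$
see [7]. Transversal matroids arise for $b=0$. The graphic matroid of a graph arises for $b=1$ and $\Gamma(uv)=\{u,v\}$. Taking two copies of each vertex and $b=3$ gives the rigidity matroid in the plane.

A line containing a loop belongs to no matching and can be discarded. We therefore assume that $|\Gamma(e)|\ge b+1$ for all $e\in S$.

## 3 Graphs from Count Matroids

Let $M$ be the count matroid given by $S,U,\Gamma,b$, and let $S$ be partitioned into $m\ge1$ lines. For each $e\in S$ take a new vertex $r_e$ and a set $Z_e$ of $|\Gamma(e)|-b-1$ further new vertices. Put
$$R=\{r_e:e\in S\},\qquad Z=\bigcup_{e\in S}Z_e,\qquad Q=U\cup Z\cup R .$$
The graph $G$ has vertex set $S\cup Q$ and the following edges:

- any two vertices of $Q$ are adjacent;
- two vertices of $S$ are adjacent unless they are mates;
- each $e\in S$ is adjacent to every vertex of $\Gamma(e)\cup(Z-Z_e)$.

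The target connectivity is $k=2m+|Z|+b$. Note that $|Q|\ge k+1$, since $|U|\ge b+1$.

**Lemma 3.1.** *(a) Every $e\in S$ has degree $k-1$ in $G$.*

*(b) If $X\subseteq S$ and $|X|\ge2$, then $N(X)=(S-X)\cup Z\cup\Gamma(X)$, and so*
$$|N(X)|=k+|\Gamma(X)|-|X|-b. \tag{4}$$

*(c) $G$ is $k$-orientable.*

*Proof.* The degree of $e$ is $(2m-2)+|\Gamma(e)|+|Z|-|Z_e|=k-1$, which gives (a). Each vertex of $(S-X)\cup Z$ has exactly one non-neighbour in $S$ other than itself, so it has a neighbour in $X$. This gives (b).

Since $Q$ is a clique, one side of any $k$-deficient pair lies in $S$. If the pair is non-trivial, then by (b) its other side lies in $Q$. To obtain (c), orient the edges of $H$ between $S$ and $Q$ towards $Q$, and orient the edges between mates arbitrarily. □

**Theorem 3.2.** *We have $a_k(G)=2m-\nu(M)$. Every optimal augmenting set of $G$ yields a maximum matching of $M$ in polynomial time.*

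*Proof.* Let $F$ be an augmenting set. By Lemma 3.1(a), every vertex of $S$ is incident with an edge of $F$. No edge of $F$ joins two different lines, since the only non-adjacent pairs in $S$ are mates.

Let $J$ be the set of lines incident with exactly one edge of $F$. For a line $\{e,e'\}\in J$ this edge must be $ee'$. Every other line is incident with at least two edges of $F$, so
$$|F|\ge 2m-|J|.$$

We claim that the union $I$ of the lines in $J$ is independent. Condition (3) holds for singletons by assumption. Let $X\subseteq I$ with $|X|\ge2$. The edges of $F$ incident with $X$ stay inside $S$, so $X$ has the same neighbours in $G+F$ as in $G$. These neighbours separate $X$ from $R$. Hence $|N(X)|\ge k$, and (4) gives $|\Gamma(X)|\ge|X|+b$. Thus $J$ is a matching and $|F|\ge2m-\nu(M)$.

Conversely, let $J$ be a matching with union $I$, and put
$$F=\{ee':\{e,e'\}\in J\}\cup\{er_e:e\in S-I\}.$$
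Then $|F|=2m-|J|$. Suppose that a set $K$ of at most $k-1$ vertices disconnects $G+F$. The clique $Q-K$ lies in one component, so some other component $X$ is contained in $S$. Every vertex of $S$ has degree $k$ in $G+F$, so $|X|\ge2$.

In $G+F$ the set $X$ has the additional neighbours $r_e$ for $e\in X-I$. By (4),
$$|K|\ge k+|\Gamma(X)|-|X|-b+|X-I|=k+|\Gamma(X)|-|X\cap I|-b .$$
If $X\cap I\ne\emptyset$, the right-hand side is at least $k$ by (3). If $X\cap I=\emptyset$, it is at least $k$ because $|\Gamma(X)|\ge b+1$. This contradiction shows that $F$ is augmenting.

The formula follows. For an optimal $F$, the set $J$ defined in the first part of the proof is a maximum matching. □

For a graphic matroid we have $Z=\emptyset$ and $k=2m+1$. The graph $G$ then consists of a clique, a clique with a perfect matching removed, and the incidences of the given graph between them.

**Corollary 3.3.** *The parity problem for count matroids, and in particular for graphic matroids and rigidity matroids in the plane, reduces in polynomial time to the $k$-vertex-connectivity augmentation problem for $k$-orientable graphs.*

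A basis contains the largest possible number of lines if and only if its complement does. Hence the parity problem for the duals of these matroids reduces as well. The augmentation problem therefore contains the problems of finding a spanning tree in a 3-uniform hypergraph [19] and of computing the maximum genus of a graph [9].

The proof of Theorem 3.2 is unaffected if we enlarge the clique $Q$ by vertices with no neighbours in $S$. Thus the reduction persists when $n$ is larger than any fixed polynomial in $k$. It does not conflict with the min-max formula of [15] for large augmentation numbers, since here $a_k(G)\le k$.

## 4 Orientable Graphs

Throughout this section $G$ is $k$-orientable, and we fix a suitable orientation of $H$. We write $d^+$ for out-degree in this orientation.

Let $B_0$ be the bipartite graph with vertices $v^-$ and $v^+$ for each $v\in V$, and with an edge $u^-v^+$ for each edge of $H$ directed from $u$ to $v$. We identify the edges of $B_0$ with those of $H$. By orientability, the non-trivial bicliques of order $h$ in $B_0$ correspond exactly to those in $H$. It remains to share the degree bound $D$ between $v^-$ and $v^+$, and we do this by a parity condition.

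Give each vertex $v$ a set of $D$ *slots*. For every slot $\sigma$ of $v$, attach a new leaf $\sigma^-$ to $v^-$ and a new leaf $\sigma^+$ to $v^+$. Let $L^-$ and $L^+$ be the two sets of leaves, and put $L=L^-\cup L^+$. The lines of $L$ are the sets $\{\sigma^-,\sigma^+\}$, and we identify them with the slots.

For $Z\subseteq L$, let $B(Z)$ be the graph obtained from $B_0$ by attaching only the leaves in
$$(L^--Z)\cup(L^+\cap Z).$$
Write $\tau(Z)=\tau(B(Z))$, and define
$$r(Z)=|E(H)|+|Z\cap L^+|-\tau(Z). \tag{5}$$

**Lemma 4.1.** *The function $r$ is the rank function of a matroid on $L$.*

*Proof.* In $B(\emptyset)$ the vertex $v^-$ has degree $D+d^+_H(v)$, so at least $d_H^+(v)$ of its edges must be removed. Removing all edges of $B_0$ suffices. Hence $\tau(\emptyset)=|E(H)|$ and $r(\emptyset)=0$.

Adding an element of $L^-$ to $Z$ deletes one edge from $B(Z)$, which lowers $\tau$ by $0$ or $1$. Adding an element of $L^+$ adds one edge, which raises $\tau$ by $0$ or $1$. In both cases $r$ increases by $0$ or $1$. It remains to prove that
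$$\tau(Z_1)+\tau(Z_2)\le\tau(Z_1\cap Z_2)+\tau(Z_1\cup Z_2). \tag{6}$$

We regard all graphs $B(Z)$ as induced subgraphs of the graph with every leaf attached. We write each biclique as $(X,Y)$, with $X$ in the colour class consisting of the vertices $v^-$ and $L^+$. Thus $Y$ lies in the class consisting of the vertices $v^+$ and $L^-$. Put $(X,Y)\le(X',Y')$ if $X\subseteq X'$ and $Y\supseteq Y'$.

Call a leaf *private* if it occurs in exactly one of $B(Z_1)$ and $B(Z_2)$. The graph $B(Z_1\cap Z_2)$ contains the leaves common to these two graphs, together with the private leaves in $L^-$. The graph $B(Z_1\cup Z_2)$ contains the common leaves, together with the private leaves in $L^+$.

Choose optimal families for $B(Z_1)$ and $B(Z_2)$ as in Theorem 2.2, and let $\mathcal F$ be their union as a multiset. Every edge lies in at most two members of $\mathcal F$. The edge at a private leaf lies in at most one.

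While $\mathcal F$ has two incomparable members $(X,Y)$ and $(X',Y')$ with a common edge, replace them by the bicliques
$$(X\cap X',\,Y\cup Y')\quad\text{and}\quad(X\cup X',\,Y\cap Y').$$
This preserves the sum of the values of $p$, and it does not increase the number of members containing any given edge. It strictly increases $\sum_{\mathcal F}(|X|-|Y|)^2$, so the process terminates.

Order equal copies in the final family arbitrarily. Two members now share an edge if and only if they are comparable. A chain of three members would have a common edge, so every member is minimal or maximal.

A member containing a private leaf of $L^-$ is minimal, since any member below it would contain the edge at that leaf too. Similarly, a member containing a private leaf of $L^+$ is maximal. No member contains leaves of both kinds, since leaves are not adjacent to one another.

Let $\mathcal F_2$ consist of the non-minimal members and the members containing a private leaf of $L^+$, and let $\mathcal F_1=\mathcal F-\mathcal F_2$. All members of $\mathcal F_1$ are minimal and all members of $\mathcal F_2$ are maximal. Hence each family is edge-disjoint. By the previous paragraph, $\mathcal F_1$ lies in $B(Z_1\cap Z_2)$ and $\mathcal F_2$ lies in $B(Z_1\cup Z_2)$. Theorem 2.2 now gives (6). □

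Let $M_G$ be this matroid. Its rank function can be evaluated in polynomial time by Theorem 2.2.

For a set $J$ of slots, let $Z_J$ be the union of the corresponding lines, and let $j(v)$ be the number of slots of $v$ in $J$. In $B(Z_J)$ there are $D-j(v)$ leaves at $v^-$ and $j(v)$ leaves at $v^+$. Since $r(Z_J)\le2|J|$, equation (5) gives
$$\tau(Z_J)\ge|E(H)|-|J|,\quad\text{with equality if and only if $J$ is a matching.} \tag{7}$$

**Lemma 4.2.** *(a) If $F\subseteq E(H)$ is augmenting and $j(v)=d^+_{H-F}(v)$ for all $v\in V$, then $J$ is a matching of $M_G$.*

*(b) If $J$ is a matching of $M_G$, then we can find in polynomial time an augmenting set $F$ with $d^+_{H-F}(v)=j(v)$ for all $v\in V$.*

*Proof.* (a) In $B(Z_J)-F$ the vertex $v^-$ has degree $D$, and $v^+$ has degree $d_{H-F}(v)\le D$. A non-trivial biclique contains no leaf, so a non-trivial biclique of order $h$ would give one in $H-F$. Hence $B(Z_J)-F$ is $h$-free, and
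$$\tau(Z_J)\le|F|=|E(H)|-|J|.$$
The claim follows from (7).

(b) Let $F$ be a smallest edge set whose removal makes $B(Z_J)$ $h$-free. By (7), $|F|=|E(H)|-|J|$.

Suppose that $F$ contains an edge $f$ joining a leaf to a vertex $x$. Restoring $f$ creates a biclique of order $h$, which must be a star centred at $x$. So $x$ has degree $D$ in $B(Z_J)-F$. At most $D$ leaves are attached to $x$, and the edge to one of them has been removed. Hence some edge $g$ of $B_0$ at $x$ is not in $F$. Replacing $f$ by $g$ in $F$ keeps all degrees at most $D$ and creates no non-trivial biclique. By repeating this step we may assume that $F\subseteq E(H)$.

In $H-F$ each vertex $v$ now has out-degree at most $j(v)$ and in-degree at most $D-j(v)$. Thus $H-F$ has maximum degree at most $D$. By orientability, a non-trivial biclique of order $h$ in $H-F$ would give one in $B_0-F$. Therefore $F$ is augmenting.

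Finally, $H-F$ has $|J|=\sum_v j(v)$ edges, so each out-degree equals $j(v)$. □

A set $J$ as in Lemma 4.2(a) exists for every augmenting set, because $H-F$ has maximum degree at most $D$. In both parts of the lemma we have $|F|=|E(H)|-|J|$. This proves the main result of the section.

**Theorem 4.3.** *If $G$ is $k$-orientable, then $a_k(G)=|E(H)|-\nu(M_G)$.*

## 5 Algorithmic aspects and corollaries

We first turn Theorem 4.3 into an algorithm. Applying Theorem 2.3 directly gives an error proportional to $\nu(M_G)$, which can be much larger than $a_k(G)$. We avoid this by applying it to a minor of $M_G$.

**Lemma 5.1.** *We can decide in polynomial time whether $G$ is $k$-orientable and, if it is, find a suitable orientation.*

*Proof.* Consider each biclique $(\{u,u'\},\{v,v'\})$ of $H$ with four vertices. A minimum vertex cut computation decides whether at most $k-1$ other vertices separate $\{u,u'\}$ from $\{v,v'\}$ in $G$. If so, we require its four edges to point the same way.

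Any two edges of a non-trivial $k$-deficient pair lie in a common four-vertex biclique of this kind inside the pair. Hence these requirements are equivalent to the definition. They are equations between Boolean variables and their negations, which can be solved in polynomial time. □

**Algorithm**

*Step 1.* Find a suitable orientation of $H$. Put $s=s(\varepsilon/2)$ and $J=\emptyset$.

*Step 2.* While a larger matching of $M_G$ can be obtained from $J$ by removing at most $s$ lines and adding at most $s+1$, replace $J$ by such a matching.

*Step 3.* Output the augmenting set given by Lemma 4.2(b).

**Theorem 5.2.** *For each fixed $0<\varepsilon\le1$, the algorithm finds an augmenting set of size at most $(1+\varepsilon)a_k(G)$ for every $k$-orientable graph $G$. Its running time is polynomial in $n$, with $k$ part of the input.*

*Proof.* Step 2 has at most $|E(H)|$ iterations, each of which uses $n^{O(s)}$ rank evaluations. Let $J$ be the final matching, and let $F^*$ be an optimal augmenting set.

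Choose a set $J^*$ containing $j^*(v)=d^+_{H-F^*}(v)$ slots of each vertex $v$. We choose these slots so that, at every vertex, one of $J$ and $J^*$ contains all slots of the other. By Lemma 4.2(a) and Theorem 4.3, $J^*$ is a maximum matching. By Lemma 4.2(b), $j(v)\le d_H^+(v)$. Consequently
$$|J-J^*|=\sum_{v}\max\{0,\,j(v)-j^*(v)\}\le\sum_v\bigl(d_H^+(v)-j^*(v)\bigr)=a_k(G). \tag{8}$$

Contract the lines of $J\cap J^*$ in $M_G$. In the resulting matroid, $J-J^*$ is an $s$-optimal matching and $J^*-J$ is a matching. Theorem 2.3 gives
$$|J-J^*|\ge(1-\varepsilon/2)\,|J^*-J|.$$
Together with (8), this yields
$$|J^*|-|J|\le\varepsilon\,|J-J^*|\le\varepsilon\,a_k(G).$$
The output has size $|E(H)|-|J|=a_k(G)+|J^*|-|J|$, as required. □

### 5.1 Covering pairs of sets by undirected edges

Let $\mathcal P$ be a family of pairs $(X,Y)$ of disjoint non-empty subsets of a set $V$, and let $p$ be an integer-valued function on $\mathcal P$. Two pairs $(X,Y)$ and $(X',Y')$ are *dependent* if $X\cap X'\ne\emptyset\ne Y\cap Y'$.

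The function $p$ is *crossing supermodular* if, for all dependent members $(X,Y)$ and $(X',Y')$, the two pairs on the right below belong to $\mathcal P$ and
$$p(X,Y)+p(X',Y')\le p(X\cap X',Y\cup Y')+p(X\cup X',Y\cap Y'). \tag{9}$$
It is *symmetric* if $(X,Y)\in\mathcal P$ implies $(Y,X)\in\mathcal P$ and $p(Y,X)=p(X,Y)$. A multiset of undirected edges *covers* $p$ if it has at least $p(X,Y)$ edges between $X$ and $Y$ for every member of $\mathcal P$.

Frank and Jordán [8] gave a min-max formula for covering any crossing supermodular function by directed edges. By Lemma 2.1, undirected vertex-connectivity augmentation is the problem of covering a particular symmetric crossing supermodular function by undirected edges. We show that symmetry and (9) alone do not make this problem tractable.

Let $M$ be an arbitrary matroid with rank function $r_M$, on a set $S$ partitioned into $m$ lines. Add a new vertex $z$, and define
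$$p_M(X,\{z\})=|X|-r_M(X)\quad(\emptyset\ne X\subseteq S),\qquad p_M(\{e\},\{e',z\})=1\quad(e\in S).$$
Give the reversed pairs the same values, and let $\mathcal P$ consist of all these pairs.

**Lemma 5.3.** *The function $p_M$ is symmetric and crossing supermodular. Its smallest cover has $2m-\nu(M)$ edges.*

*Proof.* Up to reversing both pairs, two distinct dependent members have one of the following forms:

- $(X,\{z\})$ and $(X',\{z\})$, with $X\cap X'\neq\emptyset$;
- $(\{e\},\{e',z\})$ and $(X,\{z\})$, with $e\in X$;
- $(\{e\},\{e',z\})$ and $(\{e,z\},\{e'\})$.

In the first case (9) follows from the submodularity of $r_M$. In the other two cases the pairs on the right of (9) are the original pairs.

A cover must join every $e\in S$ to $e'$ or to $z$. For each line $\{e,e'\}$, count the edges of the cover that have the form $ee'$, $ez$ or $e'z$. If there is only one, it is $ee'$. The union $X$ of the lines with only one such edge has no edge to $z$, so $r_M(X)=|X|$. Hence there are at most $\nu(M)$ such lines, and the cover has at least $2m-\nu(M)$ edges.

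Conversely, let $I$ be the union of a maximum matching. Join the mates in $I$, and join each element of $S-I$ to $z$. This is a cover, because $|X-I|\ge|X|-r_M(X)$ for all $X\subseteq S$. □

The next proof uses the hard matroids of Lovász [20] and of Jensen and Korte [16].

**Theorem 5.4.** *Consider the problem of covering a symmetric crossing supermodular function by the fewest undirected edges.*

*(a) If the function is given by an evaluation oracle, every deterministic algorithm needs at least $\binom{2q}{q}$ calls for some function on $4q+1$ vertices.*

*(b) The problem is NP-hard for a class of functions that can be evaluated in polynomial time from their descriptions.*

*Proof.* Let $\mathcal K$ be a family of $q$-element sets of lines. Declare every $2q$-element subset of $S$ to be a basis, except for the unions of those $q$-element sets of lines which are not in $\mathcal K$. Any two excluded sets share at most $2q-2$ elements, so this defines a matroid $M_{\mathcal K}$. We have $\nu(M_{\mathcal K})=q$ if $\mathcal K\ne\emptyset$, and $\nu(M_\emptyset)=q-1$.

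For (a), take $m=2q$. The functions belonging to $\mathcal K=\emptyset$ and to $\mathcal K=\{K\}$ differ only on the pair formed by $\{z\}$ and the union of $K$, and on its reverse. Their optima differ by Lemma 5.3. An algorithm run on the first function must therefore make a separate call for each of the $\binom{2q}q$ choices of $K$.

For (b), identify the lines with the vertices of a given graph, and let $\mathcal K$ be its family of $q$-cliques. The function can be evaluated in polynomial time. Its optimum is $2m-q$ if and only if the graph has a $q$-clique. □

### 5.2 Lower bounds obtained by rounding

Let $P(G,k)$ be the set of vectors $x\in[0,1]^{E(H)}$ that satisfy the following inequalities.

- *Cut inequalities:* for every biclique $(X,Y)$ of $H$, the sum of $x$ over its edges is at least $p(X,Y)$.
- *Shredder inequalities:* if $|K|=k-1$ and $V-K$ is partitioned into $q$ non-empty sets with no edges of $G$ between them, then the sum of $x$ over the edges between these sets is at least $q-1$.

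The integer points of $P(G,k)$ are the augmenting sets.

The *split closure* of a polytope $P$ is the intersection, over all integer vectors $\pi$ and integers $\pi_0$, of the convex hulls of
$$\{x\in P:\pi x\le\pi_0\}\cup\{x\in P:\pi x\ge\pi_0+1\}.$$
It satisfies every inequality obtained by adding inequalities of $P$ and rounding, in the sense of Chvátal and Gomory. Let $P^{(i)}$ be the result of taking the split closure $i$ times, starting with $P(G,k)$. The lower bounds in the min-max formulas of [15] and [23] are valid for $P^{(1)}$.

The induction in the next proof is a standard argument for cutting-plane rank [4, 5]. Gaps for a different hierarchy of relaxations of matroid parity were given in [18].

**Theorem 5.5.** *For all integers $m\ge\rho\ge1$ there is a $k$-orientable graph $G$ with $n=5m+2\rho$, $k=2m+\rho$ and $a_k(G)=2m-\rho$, such that $P^{(\rho)}$ contains a point with coordinate sum $3m/2$.*

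*Proof.* Take lines $\{e_i,e_i'\}$ for $1\le i\le m$. Let $U$ be the disjoint union of $\{u_1,\dots,u_m\}$ and two sets $U_1,U_2$ of size $\rho$. Put
$$b=\rho,\qquad \Gamma(e_i)=U_1\cup\{u_i\},\qquad \Gamma(e'_i)=U_2\cup\{u_i\}.$$
If a non-empty set $X\subseteq S$ contains exactly $f$ lines, then
$$|X|+b-|\Gamma(X)|=f-\rho\ \text{ when } f\ge1,\qquad |X|+b-|\Gamma(X)|\le0\ \text{ when } f=0. \tag{10}$$
Hence $\nu(M)=\rho$. Let $G$ be the graph of Section 3, in which now $Z=\emptyset$. The values of $n$, $k$ and $a_k(G)$ are as stated.

No set $K$ of $k-1$ vertices leaves three components. Indeed, three pairwise non-adjacent vertices must be two mates $e,e'$ and a vertex of $Q$. A set separating all three contains $S-\{e,e'\}$ and $\Gamma(e)\cup\Gamma(e')$, and so has at least $2m+2\rho-1\ge k$ vertices. Thus every shredder inequality is a cut inequality.

For $\lambda\in[0,1]^m$, let $x(\lambda)$ have value $\lambda_i$ on $e_ie_i'$, value $1-\lambda_i$ on $e_ir_{e_i}$ and on $e_i'r_{e_i'}$, and value zero elsewhere. Let $\Lambda_i$ be the set of vectors in $\{0,\frac12,1\}^m$ with at most $i$ integral coordinates.

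We first show that $x(\lambda)\in P(G,k)$ for $\lambda\in\Lambda_\rho$. Consider a biclique $(X,Y)$ of $H$. By symmetry we may assume that $X\subseteq S$.

If $X=\{e\}$, then $p(X,Y)\le1$ by Lemma 3.1(a), with equality only when $Y$ contains all non-neighbours of $e$. In that case the inequality holds, since the values at $e$ sum to one.

If $|X|\ge2$, then $Y=Q-\Gamma(X)-W$ for some $W\subseteq Q-\Gamma(X)$. By (4),
$$p(X,Y)=|X|+b-|\Gamma(X)|-|W|.$$
Each vertex of $W$ is incident with total value at most one, so it suffices to treat $W=\emptyset$. By (10) we may assume that $X$ contains $f\ge1$ lines. Each of these lines with $\lambda_i\le\frac12$ contributes at least one to the inequality, and at most $\rho$ of them have $\lambda_i=1$. The sum is therefore at least $f-\rho=p(X,Y)$.

We now show by induction on $i\le\rho$ that $x(\lambda)\in P^{(i)}$ for all $\lambda\in\Lambda_{\rho-i}$. Let $i<\rho$ and $\lambda\in\Lambda_{\rho-i-1}$. Then $x(\lambda)\in P^{(i)}$, and we need only consider $\pi,\pi_0$ with $\pi_0<\pi x(\lambda)<\pi_0+1$.

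The value $\pi x(\lambda)$ is an affine function of $\lambda$ with integer coefficients. Hence it equals $\pi_0+\frac12$, and some coordinate $\lambda_j=\frac12$ has a non-zero coefficient. Changing $\lambda_j$ to $0$ and to $1$ gives two vectors of $\Lambda_{\rho-i}$. Their images lie in $P^{(i)}$, one satisfying $\pi x\le\pi_0$ and the other $\pi x\ge\pi_0+1$. Their midpoint is $x(\lambda)$. Hence $x(\lambda)\in P^{(i+1)}$.

Taking $i=\rho$ gives $x(\frac12,\dots,\frac12)\in P^{(\rho)}$. This point has coordinate sum $3m/2$. □

For $m=4\rho$ we have $n=22\rho$ and $a_k(G)=7\rho$, while $\rho$ rounds give a lower bound of at most $6\rho$. For a fixed number of rounds, the gap tends to $4/3$ as $m$ grows. Thus the formulas of [15, 23] cannot be extended to all graphs using only these inequalities and a bounded number of rounds in the edge variables.

### 5.3 Linear models

Since linear matroid parity is polynomial [20], one might hope to replace $M_G$ by a linear matroid. We show that this cannot be done in a way that preserves degrees.

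Consider a matrix over a field whose columns are partitioned into lines and single columns, called *ports*. A basis of the columns is *admissible* if it contains both or neither of the columns of each line. The set of ports in an admissible basis is a *port set*.

Suppose that each port is labelled by a vertex of $G$. Counting the ports with each label assigns a vector in $\mathbb Z^V$ to each port set. We call the matrix a *linear model* of $(G,k)$ if these vectors are exactly the degree vectors of the optimal augmenting sets.

The following lemma is a consequence of standard facts about Pfaffians and linear delta-matroids [10, 21].

**Lemma 5.6.** *If port sets exist and all have the same size, then they are the bases of a linear matroid.*

*Proof.* We may assume that the matrix has full row rank. Let $W$ be its set of rows, $T$ its set of ports, $A$ the submatrix formed by the ports, and $\{a_i,b_i\}$ its lines. With indeterminates $t_i$, put
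$$\Omega=\sum_i t_i\,(a_ib_i^{\mathsf T}-b_ia_i^{\mathsf T}),\qquad C=\begin{pmatrix}\Omega&A\\-A^{\mathsf T}&0\end{pmatrix}.$$
For $T'\subseteq T$, the Pfaffian of the principal submatrix $C[W\cup T']$ is a sum over the sets $J$ of lines with $2|J|+|T'|=|W|$. The term for $J$ is $\pm\prod_{i\in J}t_i$ times the determinant of the columns in $J$ and $T'$. Hence $C[W\cup T']$ is non-singular if and only if $T'$ is a port set.

Fix a port set $T_0$ and perform a principal pivot on $W\cup T_0$, see [10]. This gives a skew-symmetric matrix $C'$ such that, for $Z\subseteq T$, the submatrix $C'[Z]$ is non-singular if and only if $T_0\mathbin{\triangle}Z$ is a port set.

All port sets have the same size. Taking $|Z|\le2$, we see that an entry of $C'[T]$ vanishes unless exactly one of its indices is in $T_0$. Let $C''$ be the block with rows $T_0$ and columns $T-T_0$. Then the port sets are the bases of the matrix $(I\mid C'')$. □

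Ingleton [12] proved that the rank function of a linear matroid satisfies
$$r(A)+r(B)+r(ABC)+r(ABD)+r(CD)\le r(AB)+r(AC)+r(AD)+r(BC)+r(BD) \tag{16}$$
for all sets $A,B,C,D$, where juxtaposition denotes union. The Vámos matroid violates this inequality [11], and its rank pattern occurs in the following example.

**Theorem 5.7.** *There is a 3-connected graph $G$ on eight vertices, with bipartite complement, such that $(G,5)$ has no linear model over any field.*

*Proof.* Let $H$ have vertices $x,y,a_1,a_2,b_1,b_2,c,d$. Join $x$ to $a_1,a_2,c,d$, and join $y$ to $b_1,b_2,c,d$. The largest biclique of $H$ has order five, so its complement $G$ is 3-connected.

For $k=5$ we have $h=4$. Thus $F$ is augmenting if and only if $H-F$ has maximum degree at most two and contains no 4-cycle. The optimal augmenting sets therefore consist of two edges at $x$ and two edges at $y$, at least one of which lies on the cycle $xcyd$.

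Suppose that a linear model exists. Every port set has eight elements, so by Lemma 5.6 the port sets are the bases of a linear matroid. For $X\subseteq V$, let $r(X)$ be the rank of the set of ports with labels in $X$. Then $r(X)$ is the maximum of $\sum_{v\in X}d_F(v)$ over all optimal augmenting sets $F$.

Put $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$, $C=\{c\}$ and $D=\{d\}$. The set $\{xa_1,xa_2,yc,yd\}$ shows that $r(A)=2$, and similarly $r(B)=2$. The set $\{xa_1,xc,yb_1,yc\}$ shows that $r(ABC)=4$, and similarly $r(ABD)=4$. The four edges of the cycle show that $r(CD)=4$.

On the other hand, $r(AB)\le3$, since $F$ must contain an edge of the cycle. Also $r(AC)\le3$, since $y$ has only one neighbour in $A\cup C$ in $H$. The same bound holds for $r(AD)$, $r(BC)$ and $r(BD)$. The left-hand side of Ingleton's inequality is $16$ and its right-hand side is at most $15$, a contradiction. □

By Theorem 3.2, an exact polynomial algorithm for $k$-orientable graphs must solve the parity problem for count matroids. By Theorem 5.7, it cannot be obtained from linear models alone. It remains open whether such an algorithm exists, and whether Theorem 5.2 extends to graphs which are not $k$-orientable.

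## References

[1] A. A. Benczúr and A. Frank, Covering symmetric supermodular functions by graphs, Math. Program. 84 (1999), 483–503.

[2] K. Bérczi and A. Frank, Supermodularity in unweighted graph optimization II: Matroidal term rank augmentation, Math. Oper. Res. 43 (2018), 754–762.

[3] K. Bérczi and Y. Kobayashi, An algorithm for $(n-3)$-connectivity augmentation problem: jump system approach, J. Combin. Theory Ser. B 102 (2012), 565–587.

[4] V. Chvátal, W. Cook and M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989), 455–499.

[5] G. Cornuéjols and Y. Li, On the rank of mixed 0,1 polyhedra, Math. Program. 91 (2002), 391–397.

[6] A. Frank, Restricted $t$-matchings in bipartite graphs, Discrete Appl. Math. 131 (2003), 337–346.

[7] A. Frank, Connections in Combinatorial Optimization, Oxford University Press, 2011.

[8] A. Frank and T. Jordán, Minimal edge-coverings of pairs of sets, J. Combin. Theory Ser. B 65 (1995), 73–110.

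[9] M. L. Furst, J. L. Gross and L. A. McGeoch, Finding a maximum-genus graph imbedding, J. ACM 35 (1988), 523–534.

[10] J. F. Geelen, S. Iwata and K. Murota, The linear delta-matroid parity problem, J. Combin. Theory Ser. B 88 (2003), 377–398.

[11] J. Oxley, Matroid Theory, second edition, Oxford University Press, 2011.

[12] A. W. Ingleton, Representation of matroids, in: Combinatorial Mathematics and its Applications, Academic Press, 1971, 149–167.

[13] Y. Iwamasa, Y. Kobayashi and K. Takazawa, Finding a maximum restricted $t$-matching via Boolean edge-CSP, Proc. ESA 2024.

[14] B. Jackson and T. Jordán, A near optimal algorithm for vertex connectivity augmentation, Proc. ISAAC 2000, Lecture Notes in Computer Science 1969, 313–325.

[15] B. Jackson and T. Jordán, Independence free graphs and vertex connectivity augmentation, EGRES Technical Report TR-2001-04; J. Combin. Theory Ser. B 94 (2005), 31–77.

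[16] P. M. Jensen and B. Korte, Complexity of matroid property algorithms, SIAM J. Comput. 11 (1982), 184–190.

[17] T. Korhonen and M. Thorup, Connectivity augmentation is fixed-parameter tractable, arXiv:2605.11757, 2026.

[18] J. Lee, M. Sviridenko and J. Vondrák, Matroid matching: the power of local search, SIAM J. Comput. 42 (2013), 357–379.

[19] L. Lovász, Matroid matching and some applications, J. Combin. Theory Ser. B 28 (1980), 208–236.

[20] L. Lovász, The matroid matching problem, in: Algebraic Methods in Graph Theory (Szeged, 1978), North-Holland, 1981, 495–517.

[21] L. Lovász, On determinants, matchings, and random algorithms, in: Fundamentals of Computation Theory, Akademie-Verlag, 1979, 565–574.

[22] T. Noguchi and T. Terao, A PTAS for square-free 2-matching, arXiv:2612.02081, 2026.

[23] L. A. Végh, Augmenting undirected node-connectivity by one, SIAM J. Discrete Math. 25 (2011), 695–718.
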